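# A Sharp Prophet Inequality for the Moment-Knowledge Scenario with Bounded Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A gambler who knows only the moments of $n$ independent, non-negative random variables can guarantee only a $\Theta(1/\log n)$ fraction of the prophet's payoff, and higher moments do not improve this order. We ask what $k$ exact moments are worth when the values are also known to be at most $B$ times the largest mean. For randomized gamblers and a fixed arrival order, we determine the reciprocal of the optimal ratio to within an absolute additive constant, simultaneously for all $n$, $k$ and $B$. In particular, $\Theta(\sqrt B\log n)$ moments are necessary and sufficient for a constant ratio when $n$ and $B$ are large. We first settle the case of one moment, and then construct the distributions and polynomials needed for the general case.

## 1 The Classic Problem

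A gambler opens $n$ boxes in a fixed order. The boxes contain independent, non-negative random variables $X_1,\dots,X_n$. After seeing a value, the gambler either keeps it, which ends the game, or discards it for good. If $\tau$ is the stopping time, the payoff $\mathbf E\{X_\tau\}$ is compared with that of a prophet, who always receives $X^*=\max_i X_i$.

### Classic results

**Theorem 1** (Krengel and Sucheston 1978, Samuel-Cahn 1984). *If the distributions are known, some threshold rule earns at least $\frac12\mathbf E\{X^*\}$. No stopping rule guarantees a larger constant.*

### Moment-Knowledge Scenario

Correa, Foncea, Hoeksma, Oosterwijk, and Vredeveld 2019 asked what can be guaranteed from the first $k$ moments of each distribution. Lapointe and Zhang 2024 showed that, for every $k$ and $\epsilon>0$, any such gambler can be held to $\epsilon\,\mathbf E\{X^*\}$. They asked how many boxes this requires, and how the answer depends on the tails of the distributions.

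Correa, Cristi, Livanos, Verdugo, and Zhang 2026 proved that the optimal ratio is $\Theta(1/\log n)$, whether the gambler knows one moment or all of them. They obtain better ratios under further assumptions, such as a monotone hazard rate. Cristi, Russo, and Zhang 2026 gave another proof of the logarithmic barrier and extended it to order statistics. Stopping with bounded values and known means or variances was studied by Boshuizen and Hill 1992, who optimize the worst-case payoff rather than the ratio to the prophet.

### Bounded Values

Suppose the gambler also knows that no value exceeds $B$ times the largest mean, and let $\rho(n,k,B)$ be the best ratio that a randomized gambler can guarantee from $k$ exact moments. For integers $1\le d\le k$, define

$$
S_d=\frac{Bd^2}{k^2},\qquad T_d=\max\left\{n,\ \frac{S_d^{\,d-1}}{\ln(e+S_d)}\right\}^{1/d},\qquad T=\min\{B,T_1,\dots,T_k\}. \tag{1}
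$$

Since $T_1=n$, we have $1\le T\le\min\{n,B\}$. For $B=\infty$, put $T=n$. Our main result, Theorem 12, is that for all $n,k\ge1$ and $1\le B\le\infty$,

$$
\boxed{\ \ln T-16\ \le\ \frac1{\rho(n,k,B)}\ \le\ \ln T+10.\ }
$$

The known logarithmic barrier corresponds to the endpoint $B=\infty$. For finite $B$, higher moments can help, and the formula says by how much. For example, two moments give four regimes.

| Bound $B$ | $1/\rho(n,2,B)$, up to an additive constant |
|---|---|
| $B\le\sqrt n$ | $\ln B$ |
| $\sqrt n\le B\le n\ln n$ | $\frac12\ln n$ |
| $n\ln n\le B\le n^2\ln n$ | $\frac12\ln B-\frac12\ln\ln B$ |
| $B\ge n^2\ln n$ | $\ln n$ |

To our knowledge, the joint dependence on $n$, $k$ and $B$ was not previously known even up to a constant factor.

Several ingredients come from earlier work. Blocks of increasing value with a hidden switch point are used by Lapointe and Zhang 2024 and in both 2026 papers above. Logarithmically spread thresholds, and the opposing prior with tail $1/x$, are familiar from online search (El-Yaniv, Fiat, Karp, and Turpin 2001). The duality between moment matching and polynomial inequalities is classical; see Wu and Yang 2019. Its closest use to ours is by Megow, Stein, and Verschae 2026, who match moments through a derivative bound in a binary search problem. Lemma 10 combines Fejér's kernel with the standard amplification of a polynomial by a binomial tail.

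## 2 Preliminaries

A *game* is a sequence of independent, non-negative random variables $X_1,\dots,X_n$ with finite first $k$ moments and $\mu=\max_i\mathbf E\{X_i\}>0$. It has *range at most $B$* if $X_i\le B\mu$ almost surely for every $i$. Its *moment table* lists $\mathbf E\{X_i^j\}$ for $i\le n$ and $j\le k$. The table determines $\mu$, so we rescale and assume throughout that $\mu=1$.

As in Lapointe and Zhang 2024, a *stopping rule* specifies the conditional probability of stopping at each box, given the values seen so far. A rule that never stops has $\tau=\infty$ and earns $0$. A *$k$-moment gambler* chooses a stopping rule as a function of the moment table and the parameters $n,k,B$. Thus

$$
\rho(n,k,B)=\sup_{\text{gamblers}}\ \inf_{\text{games}}\ \frac{\mathbf E\{X_\tau\}}{\mathbf E\{X^*\}},
$$

where the infimum is over games with $n$ boxes and range at most $B$.

For a game, let

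$$
\varphi(\theta)=\sum_{i=1}^n\mathbf E\{(X_i-\theta)^+\}.
$$

This function is continuous and non-increasing, and $\varphi(0)>0$. Hence there is a unique $t>0$ with $\varphi(t)=t$, which we call the *balance point*. Let $G(\theta)$ be the expected payoff from accepting the first value that is at least $\theta$. The next lemma collects standard facts about thresholds (compare Samuel-Cahn 1984).

**Lemma 2.** *In a game of range at most $B$, we have $\frac12\le t\le\min\{n,B\}$ and $\mathbf E\{X^*\}\le2t$. Moreover,*

$$
G(\theta)\ge\theta\,\mathbf P(X^*\ge\theta)\ \text{ for all }\theta>0,\qquad G(\theta)\ge\theta\ \text{ for }\theta\le t,\qquad G(\theta)\ge\tfrac12\varphi(\theta)\ \text{ for }\theta\ge3t.
$$

*Proof.* The bounds on $t$ follow from $\varphi(t)\ge1-t$, $\varphi(0)\le n$, and $\varphi(B)=0$ when $B$ is finite. Since $\mathbf E\{(X^*-t)^+\}\le\varphi(t)=t$, we have $\mathbf E\{X^*\}\le2t$ and $\mathbf P(X^*\ge3t)\le\frac12$. By independence,

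$$
\begin{aligned}
G(\theta)&=\theta\,\mathbf P(X^*\ge\theta)+\sum_i\mathbf P(\tau\ge i)\,\mathbf E\{(X_i-\theta)^+\}\\
&\ge\theta\,\mathbf P(X^*\ge\theta)+\mathbf P(X^*<\theta)\,\varphi(\theta).
\end{aligned}
$$

This gives all three bounds on $G$, because $\varphi(\theta)\ge\theta$ for $\theta\le t$. □

**Lemma 3.** *Let $0<a\le A$ and $Z=3+\ln(3A/a)$. There is a stopping rule, depending only on $a$ and $A$, that earns at least $\mathbf E\{X^*\}/Z$ in every game satisfying either of the following conditions:*

1. *$a\le t\le A$;*
2. *$t<a$ and $\int_{3a}^{3A}\varphi(\theta)\,\frac{d\theta}{\theta}\ge4t$.*

**Remark.** *The second condition covers games in which all the thresholds are too high, but rare large values make up for it. This accounts for the logarithm in the denominator of (1).*

*Proof of Lemma 3.* Use a random threshold with mass $1/Z$ at $a$, mass $2/Z$ at $3A$, and density $1/(Z\theta)$ between them. Its conditional stopping probabilities define a stopping rule, for which

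$$
Z\,\mathbf E\{X_\tau\}=G(a)+\int_a^{3A}G(\theta)\frac{d\theta}\theta+2G(3A).
$$

Under the first condition, Lemma 2 bounds the right side below by

$$
a+\int_a^{3A}\mathbf P(X^*\ge\theta)\,d\theta+\mathbf E\{(X^*-3A)^+\}\ge\mathbf E\{X^*\}.
$$

Under the second, the integral over $[3a,3A]$ alone is at least $2t\ge\mathbf E\{X^*\}$. □

**Lemma 4.** *Let $B$ be finite.*

1. *For $2\le d\le k$, we have $e+S_d\le(2T_d)^4$.*
2. *If $B\ge k^2n^2\ln(en)$, then $T=n$.*

*Proof.* The first claim is immediate if $S_d\le13$. Otherwise $\ln(e+S_d)\le\sqrt{S_d}$, so $T_d\ge S_d^{1-3/(2d)}\ge S_d^{1/4}$, which again gives the claim.

For the second, put $s=4n^2\ln(en)$. Then $e+s\le(en)^4$, so $s/\ln(e+s)\ge n^2$. For $d\ge2$ we have $S_d\ge s\ge n$. Since $u/\ln(e+u)$ increases with $u$, it follows that $S_d^{d-1}/\ln(e+S_d)\ge n^d$. Thus every $T_d$ is at least $n$, as is $B$. □

## 3 Special Case: 1-Moment Gambler

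With one moment, Bernoulli distributions and constants are enough to build the hard games. We isolate the properties we need from them, so that the construction also applies to larger $k$.

Fix $n,k,B$, and hence $T$. Call $(x,f)$ *admissible* if $0<f\le\frac12$ and $1\le x\le fT/60$. An *$(x,f)$-pair* consists of two distributions $U,V$ on $[0,B]$ with the same first $k$ moments and mean at most $1$, such that for some $w\in(0,1]$,

$$
U(\{x\})\ge w,\qquad \frac1w\le\frac{11nx}{fT}, \tag{2}
$$

and

$$
\max\left\{\int(y-x)^+\,dU(y),\ \int(y-f)^+\,dV(y)\right\}\le\frac{60\,wx^2}{T^2\ln T}. \tag{3}
$$

A long block of copies of $U$ is likely to contain the value $x$. A block of copies of $V$ has the same moments but offers little beyond $f$.

**Lemma 5.** *Suppose that an $(x,f)$-pair exists for every admissible $(x,f)$. Then for every $k$-moment gambler there is a game with $n$ boxes and range at most $B$ in which*

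$$
\mathbf E\{X^*\}\ge(\ln T-16)\,\mathbf E\{X_\tau\}.
$$

**Remark.** *Facing a single run of increasing blocks, the gambler could notice that the run has ended and then settle for a value near $f$. We use several independent runs with decreasing $f$, so that settling forfeits later opportunities of the same worth.*

*Proof of Lemma 5.* If $\ln T\le17$, any game will do, so assume $\ln T>17$. Put $H=\lceil\log_2\ln T\rceil$. For $1\le h\le H$ and $j\ge1$, define the *levels*

$$
x_{h,j}=\frac{T}{60\cdot4^hj^3}.
$$

Let $J_h$ be the largest $j$ with $x_{h,j}\ge1$. It exists because $60\cdot4^H\le240(\ln T)^2\le T$. For each $j\le J_h$, the point $(x_{h,j},2^{-h})$ is admissible. Choose a pair $U_{h,j},V_{h,j}$ for it, with parameter $w_{h,j}$.

*The games.* Phase $0$ is a single box of constant value $1$. It is followed by phases $1,\dots,H$. Phase $h$ consists of the blocks $(h,J_h),\dots,(h,1)$ in that order, so its levels increase. Block $(h,j)$ has $n_{h,j}=\lceil j/w_{h,j}\rceil\le2j/w_{h,j}$ boxes. By (2),

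$$
\sum_{h,j}n_{h,j}\le\frac{22n}{60}\sum_{h\ge1}2^{-h}\sum_{j\ge1}j^{-2}<n.
$$

All the phases therefore fit into $n$ boxes, and we fill any remaining boxes with zeros.

Draw independent heights $Y_h\in\{0,x_{h,1},\dots,x_{h,J_h}\}$ with

$$
\mathbf P(Y_h\ge x_{h,j})=\frac{2^{-h}}{x_{h,j}}.
$$

Block $(h,j)$ is *active* if $Y_h\ge x_{h,j}$. Its boxes have distribution $U_{h,j}$ if it is active, and $V_{h,j}$ otherwise. Given the heights, all boxes are independent.

Every choice of heights gives a game with largest mean $1$, range at most $B$, and the same moment table. The gambler therefore uses one stopping rule for all of them. In the rest of the proof, probabilities and expectations include the draw of the heights.

*The gambler's payoff.* Give box $i$ a cap $c_i$. The cap is $x_{h,j}$ in an active block $(h,j)$, $2^{-h}$ in an inactive block of phase $h$, $1$ in phase $0$, and $0$ in the remaining boxes. Put $c_\infty=0$. Then $X_\tau\le c_\tau+\sum_i(X_i-c_i)^+$, and (3) gives

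$$
\sum_i\mathbf E\{(X_i-c_i)^+\}\le\sum_{h,j}\frac{120\,j\,x_{h,j}^2}{T^2\ln T}\le\frac1{30\ln T}\sum_{h\ge1}16^{-h}\sum_{j\ge1}j^{-5}\le\frac1{\ln T}.
$$

For $0\le h\le H+1$, let $s_h$ be the probability of not stopping in phases $0,\dots,h-1$, so that $s_0=1$.

Fix $1\le h\le H$. The observations up to the end of block $(h,j)$ have the same law given $Y_h\ge x_{h,j}$ as given $Y_h=x_{h,1}$. Indeed, in both cases all blocks of phase $h$ seen so far are active, and the earlier phases are independent of $Y_h$. The active blocks of phase $h$ thus contribute to $\mathbf E\{c_\tau\}$ exactly

$$
\sum_j x_{h,j}\cdot\frac{2^{-h}}{x_{h,j}}\cdot\mathbf P\big(\tau\in\text{block }(h,j)\mid Y_h=x_{h,1}\big).
$$

This is at most $2^{-h}s_h$, since reaching phase $h$ is independent of $Y_h$. Adding phase $0$ and the inactive blocks gives

$$
\mathbf E\{c_\tau\}\le\sum_{h=1}^H2^{-h}s_h+\sum_{h=0}^H2^{-h}(s_h-s_{h+1})=1-2^{-H}s_{H+1}\le1.
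$$

Consequently,

$$
\mathbf E\{X_\tau\}\le1+\frac1{\ln T}. \tag{4}
$$

*The prophet's payoff.* Let $W_h=Y_h$ if $Y_h>0$ and the block of phase $h$ with level $Y_h$ contains that value. Otherwise let $W_h=0$. An active block $(h,j)$ contains its level with probability at least $1-e^{-j}$. Also,

$$
x_{h,j}\,\mathbf P(Y_h=x_{h,j})=2^{-h}\big(1-(1-1/j)^3\big).
$$

Using $(J_h+1)^3>T/(60\cdot4^h)$, we obtain

$$
2^h\,\mathbf E\{W_h\}\ge\sum_{j=1}^{J_h}\left(\frac3j-\frac3{j^2}-e^{-j}\right)\ge3\ln(J_h+1)-\frac{\pi^2}2-\frac1{e-1}\ge\ln T-h\ln4-10.
$$

The variables $W_h$ are independent, take values in $\{0\}\cup[1,\infty)$, and satisfy $\mathbf P(W_h\ge y)\le2^{-h}/y$. By Bonferroni's inequality,

$$
\mathbf P(X^*\ge y)\ge\sum_h\mathbf P(W_h\ge y)-\frac1{2y^2}\qquad(y\ge1).
$$

We integrate over $y\ge1$, and use $X^*\ge1$ and $\mathbf E\{(W_h-1)^+\}\ge\mathbf E\{W_h\}-2^{-h}$. This gives

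$$
\mathbf E\{X^*\}\ge\sum_{h=1}^H\mathbf E\{W_h\}-\frac12\ge(1-2^{-H})\ln T-2\ln4-10-\frac12\ge\ln T-15. \tag{5}
$$

Since $\ln T-15\ge(\ln T-16)(1+1/\ln T)$, inequalities (4) and (5) prove the claim on average over the heights. It therefore holds for some choice of them. □

**Theorem 6.** *For $n\ge1$ and $1\le B\le\infty$,*

$$
\ln\min\{n,B\}-16\le\frac1{\rho(n,1,B)}\le\ln\min\{n,B\}+5.
$$

*Proof.* Here $T=\min\{n,B\}$. For admissible $(x,f)$, take $w=f/(11x)$. Let $U$ be $x\,\mathrm{bernoulli}(w)$, and let $V$ be the point mass at $f/11$. Both have mean $f/11$. Condition (2) holds because $T\le n$, and both integrals in (3) vanish. Lemma 5 gives the first inequality. The second follows from Lemmas 2 and 3 with $a=\frac12$ and $A=T$. □

## 4 Existence of the Distributions and Polynomials Needed to Generalize

Both constructions in this section use the following classical inequality. Write $\|q\|_I=\max_{y\in I}|q(y)|$.

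**Theorem 7** (Markov 1916). *Let $q$ be a real polynomial of degree at most $k$, let $I$ be a compact interval of length $\ell>0$, and let $1\le m\le k$. Then*

$$
\|q^{(m)}\|_I\le\left(\frac2\ell\right)^m\frac{k^2(k^2-1^2)\cdots(k^2-(m-1)^2)}{1\cdot3\cdots(2m-1)}\,\|q\|_I.
$$

For a signed measure $\lambda$ with positive and negative parts $\lambda^+$ and $\lambda^-$, let $\|\lambda\|$ be the total mass of $\lambda^++\lambda^-$.

**Lemma 8.** *Let $1\le m\le k$, $0<f\le\frac12$ and $1\le x\le B<\infty$. There are finitely supported signed measures $\lambda$ on $[f/2,f]$ and $\omega$ on $[f/2,B]$ such that*

$$
q(x)=\int q\,d\lambda+\int q\,d\omega \tag{6}
$$

*for every polynomial $q$ of degree less than $k$, and $\|\lambda\|\le(11x/f)^{m-1}$. If $m=k$, then $\omega=0$. If $m<k$, then $\|\omega\|\le(60x/S_{m+1})^m$.*

*Proof.* Take the $m$ nodes $y_i=f/2+if/(2m)$, for $1\le i\le m$, with Lagrange basis polynomials $L_i$. Put $\lambda=\sum_iL_i(x)\delta_{y_i}$. Since $0<x-y_i\le x$ and $m^{m-1}/(m-1)!\le e^{m-1}$,

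$$
\|\lambda\|\le\sum_{i=1}^m\frac{(2mx/f)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(4mx/f)^{m-1}}{(m-1)!}\le\left(\frac{11x}f\right)^{m-1}.
$$

Let $I=[f/2,B]$, and consider the linear functional $\mathcal R(q)=q(x)-\int q\,d\lambda$ on polynomials of degree less than $k$. By the interpolation remainder formula,

$$
\mathcal R(q)=\frac{q^{(m)}(\xi)}{m!}\prod_{i=1}^m(x-y_i)
$$

for some $\xi\in I$ depending on $q$. This vanishes if $m=k$.

Suppose $m<k$. The interval $I$ has length at least $B/2$, and $(2m)!\ge(2m/e)^{2m}\ge((m+1)/e)^{2m}$. Theorem 7 therefore gives

$$
|\mathcal R(q)|\le\frac{(8k^2x/B)^m}{(2m)!}\|q\|_I\le\left(\frac{8e^2x}{S_{m+1}}\right)^m\|q\|_I\le\beta\|q\|_I,
$$

where $\beta=(60x/S_{m+1})^m$.

The convex hull of the functionals $q\mapsto\pm\beta q(y)$, for $y\in I$, is a compact subset of a finite-dimensional space. It contains $\mathcal R$, since otherwise a separating hyperplane would give a polynomial with $\mathcal R(q)>\beta\|q\|_I$. Writing $\mathcal R$ as a finite convex combination of these functionals gives $\omega$. □

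**Lemma 9.** *For all $n,k\ge1$ and $1\le B<\infty$, a finitely supported $(x,f)$-pair exists for every admissible $(x,f)$.*

**Remark.** *Values below $f$ conceal the atom at $x$ from the first $m$ moments, where $m$ is as large as the number of boxes allows. A very small amount of mass elsewhere in $[0,B]$ then corrects the remaining moments.*

*Proof of Lemma 9.* Admissibility implies $T\ge120$ and $x\le B$. Let $m$ be the largest integer in $\{1,\dots,k\}$ with $T^m\le n$, and take $\lambda,\omega$ from Lemma 8. We first show that

$$
\|\omega\|\le\frac{60x}{T^2\ln T}\le1. \tag{7}
$$

The second inequality holds because $60x\le T$, and the first is clear if $m=k$. If $m<k$, then $n<T^{m+1}\le T_{m+1}^{m+1}$. With $S=S_{m+1}$, definition (1) forces

$$
S^m\ge T^{m+1}\ln(e+S).
$$

In particular $S\ge T$, and so $S^m\ge T^{m+1}\ln T$. Hence $\|\omega\|\le(60x/T)^m/(T\ln T)$, which proves (7).

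Put $w=(f/(11x))^m$, and define measures on $(0,B]$ by

$$
U(dy)=w\,\delta_x(dy)+\frac{wx}y(\lambda^-+\omega^-)(dy),\qquad V(dy)=\frac{wx}y(\lambda^++\omega^+)(dy).
$$

Both $\|\lambda\|$ and $\|\omega\|$ are at most $(11x/f)^{m-1}=f/(11wx)$, and $y\ge f/2$ on their supports. Each of $U,V$ therefore has mass at most $w+4/11<1$. Complete them to probability distributions by adding mass at $0$.

Applying (6) to $q(y)=y^{j-1}$ shows that $U$ and $V$ have the same $j$th moment for $1\le j\le k$. Their common mean is at most $wx(\|\lambda\|+\|\omega\|)\le2f/11<1$.

Condition (2) holds because $11x/(fT)\le1$ and

$$
\frac1w=T^m\left(\frac{11x}{fT}\right)^m\le\frac{11nx}{fT}.
$$

Only the mass coming from $\omega$ contributes to the integrals in (3). Each is thus at most $wx\|\omega\|$, and (7) gives (3). □

The gambler, in turn, needs polynomials that suppress small values while staying bounded on all of $[0,B]$.

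**Lemma 10.** *Let $B<\infty$, $2\le d\le k$ and $\min\{B,8S_d\}\le\sigma\le B$. There is a polynomial $q$ of degree less than $k$ such that, for $0\le x\le B$,*

$$
\frac12\min\left\{1,\frac x\sigma\right\}^{d-1}\le q(x)\le\min\left\{1,\frac{8x}\sigma\right\}^{d-1}.
$$

*Proof.* Put $m=d-1$. If $\sigma=B$, take $q(x)=(x/B)^m$. Otherwise $\sigma\ge8S_d$. Let $N=\lceil\sqrt{2B/\sigma}\,\rceil\ge2$, and let $F$ be the polynomial of degree $N-1$ determined by

$$
F(B\sin^2u)=\left(\frac{\sin Nu}{N\sin u}\right)^2.
$$

Then $F(0)=1$, and $0\le F(x)\le\min\{1,B/(N^2x)\}$ on $(0,B]$. Counted with multiplicity, its roots are $z_j=B\sin^2(j\pi/N)$ for $1\le j<N$, and each is at least $4B/N^2$. On $[0,4B/N^2]$, the polynomial $F(x)=\prod_j(1-x/z_j)$ is a product of non-negative, decreasing linear functions, so it is convex there.

Let $r=1-F$ and $x_0=2B/N^2\le\sigma$. We have $r\ge\frac12$ on $[x_0,B]$, and concavity gives $r(x)\ge x/(2x_0)$ on $[0,x_0]$. Theorem 7 applied to $r-\frac12$ gives $|r'|\le(N-1)^2/B\le2/\sigma$ on $[0,B]$. Therefore

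$$
\frac12\min\{1,x/\sigma\}\le r(x)\le\min\{1,2x/\sigma\}\qquad(0\le x\le B). \tag{8}
$$

Let $q(x)$ be the probability of at least $m$ successes in $2m$ independent trials with success probability $r(x)$. This is a polynomial in $x$ of degree at most

$$
2m(N-1)<2m\sqrt{\frac{2B}{8S_d}}=\frac{mk}d<k.
$$

A union bound gives $q\le\min\{1,\binom{2m}m r^m\}\le\min\{1,4r\}^m$.

If $r\ge\frac12$, then $q\ge\frac12$. If $r<\frac12$, generate the trials by tossing fair coins and retaining each head with probability $2r$. There are at least $m$ heads with probability at least $\frac12$, and the first $m$ of them are retained with probability $(2r)^m$. In both cases $q\ge\frac12\min\{1,2r\}^m$. The lemma now follows from (8). □

## 5 General Case: k-Moment Gambler

We first show that if two games share a moment table but have very different balance points, the game with the lower balance point must have substantial expected value far out in its tail.

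**Lemma 11.** *Let $B<\infty$ and $2\le d\le k$. Suppose that games $X$ and $X'$ have range at most $B$, the same moment table, and balance points $t$ and $t'$ with $t'\ge96\,T_d\,t$. Then the function $\varphi$ of the game $X$ satisfies*

$$
\varphi(\theta)\ge\frac{18t}{\ln(2T_d)}\qquad\text{for }t\le\theta\le t'/16.
$$

*Proof.* Let $\sigma=\max\{t',\min\{B,8S_d\}\}$, which is at most $B$ by Lemma 2, and take $q$ from Lemma 10. Since $xq(x)$ has degree at most $k$, the quantity

$$
Q=\sum_i\mathbf E\{X_i\,q(X_i)\}=\sum_i\mathbf E\{X_i'\,q(X_i')\}
$$

is the same in both games. Keeping only the values above $t'$ in the second game gives

$$
Q\ge\frac12\left(\frac{t'}\sigma\right)^{d-1}\sum_i\mathbf E\{X_i'\mathbf 1_{X_i'>t'}\}\ge\frac{(t')^d}{2\sigma^{d-1}}.
$$

In the first game, split the values at $2t$ and $2\theta$. We have $\sum_i\mathbf E\{X_i\}\le n$, and $\sum_i\mathbf E\{X_i\mathbf 1_{X_i>2u}\}\le2\varphi(u)$ for every $u>0$. Hence

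$$
Q\le\frac{n(16t)^{d-1}+2t(16\theta)^{d-1}}{\sigma^{d-1}}+2\varphi(\theta).
$$

Since $t\ge\frac12$, $n\le T_d^d$ and $t\le\theta\le t'/16$,

$$
n(16t)^{d-1}\le\frac{(16T_d\,t)^d}8\le\frac{(t')^d}8,\qquad 2t(16\theta)^{d-1}\le\frac{(16\theta)^d}8\le\frac{(t')^d}8.
$$

Comparing the two bounds on $Q$ yields

$$
\varphi(\theta)\ge\frac{(t')^d}{8\sigma^{d-1}}\qquad(t\le\theta\le t'/16). \tag{9}
$$

If $\sigma=t'$, then (9) at $\theta=t$ gives $t\ge t'/8$, contrary to the hypothesis. Thus $\sigma\le8S_d$. By (1), $S_d^{d-1}\le T_d^d\ln(e+S_d)$, so (9) gives

$$
\varphi(\theta)\ge\frac{(t'/(8T_d))^d}{\ln(e+S_d)}\ge\frac{(12t)^d}{\ln(e+S_d)}\ge\frac{72t}{4\ln(2T_d)}.
$$

The last step uses $12t\ge6$, $d\ge2$ and Lemma 4. □

**Theorem 12.** *Let $n,k\ge1$ be integers and $1\le B\le\infty$. Let $T$ be given by (1), with $T=n$ if $B=\infty$. Among games with $n$ boxes and range at most $B$:*

1. *every $k$-moment gambler has $\mathbf E\{X^*\}\ge(\ln T-16)\,\mathbf E\{X_\tau\}$ in some game;*
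2. *some $k$-moment gambler has $\mathbf E\{X^*\}\le(\ln T+10)\,\mathbf E\{X_\tau\}$ in every game, using a single random threshold.*

*In particular, $\ln T-16\le1/\rho(n,k,B)\le\ln T+10$.*

*Proof.* For finite $B$, the first claim follows from Lemmas 5 and 9. For $B=\infty$, apply it with the finite range $k^2n^2\ln(en)$ and use Lemma 4.

If $T=\min\{n,B\}$, the gambler from Theorem 6 proves the second claim. Otherwise $B$ is finite and $T=T_d$ for some $2\le d\le k$.

Given the moment table, let $A$ be the supremum of the balance points of all games of range at most $B$ with that table. By Lemma 2, $\frac12\le A\le n$. The gambler uses the rule of Lemma 3 with $a=A/(192T)$, for which

$$
Z=3+\ln(576T)\le\ln T+10.
$$

Let $t$ be the balance point of the actual game. If $t\ge a$, the first condition of Lemma 3 holds.

If $t<a$, choose a game of range at most $B$ with the same table and balance point $t'\ge A/2=96Ta$. Then Lemma 11 applies, and the interval $[3a,6Ta]$ lies in both $[t,t'/16]$ and $[3a,3A]$. Therefore

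$$
\int_{3a}^{3A}\varphi(\theta)\frac{d\theta}\theta\ge\frac{18t}{\ln(2T)}\int_{3a}^{6Ta}\frac{d\theta}\theta=18t,
$$

and the second condition of Lemma 3 holds. □

The theorem determines how many moments are needed for a constant ratio.

**Corollary 13.** *Let $B$ be finite. If $k\ge\sqrt B\ln n$, then $\rho(n,k,B)\ge\frac1{12}$. Conversely, let $\epsilon>0$ and $R=e^{1/\epsilon+16}$. If $\min\{n,B\}>R$ and $\rho(n,k,B)\ge\epsilon$, then*

$$
k\ge\frac{\sqrt B\,\ln n}{4R^2\ln R}.
$$

*Proof.* For the first claim it suffices to show $T\le4$, which is clear if $n\le2$. For $n\ge3$, take $d=\lceil\ln n\rceil\le k$. Then $n^{1/d}\le e$ and $S_d\le4$, so $T_d\le4$.

For the converse, Theorem 12 gives $T\le R<\min\{n,B\}$, so $T=T_d$ for some $d\ge2$. Then $d\ge\ln n/\ln R$, and Lemma 4 gives $S_d\le16R^4$. Substitute these bounds into $k=d\sqrt{B/S_d}$. □

It also gives a quantitative form of the main theorem of Lapointe and Zhang 2024.

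**Corollary 14.** *Let $0<\epsilon<1$, $k\ge1$ and $n=\lceil e^{1/\epsilon+16}\rceil$. Every $k$-moment gambler earns at most $\epsilon\,\mathbf E\{X^*\}$ in some game with $n$ boxes and range at most $k^2n^2\ln(en)$.*

*Fewer than $e^{1/\epsilon-10}$ boxes do not suffice, whatever the range. For $k\ge2$, sufficiently small $\epsilon$, and the stated $n$, the range cannot be reduced by more than an absolute constant factor.*

*Proof.* The first two claims follow from Theorem 12, Lemma 4, and the fact that $T$ never exceeds the number of boxes.

If a finite range $B$ suffices with the stated $n$, then $\ln T\ge1/\epsilon-10$. Hence $T_2\ge\delta n$, where $\delta=e^{-27}$. For small $\epsilon$ we have $\delta^2n>1$, so (1) forces $S_2\ge\delta^2n^2\ln(e+S_2)$. In particular $S_2\ge n$, and therefore $4B/k^2=S_2\ge\delta^2n^2\ln n$. □

**Remark.** *For $B=\infty$, Theorem 12 also holds, with $T=n$, when all moments are finite and known.*

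*Proof.* The gambler of Theorem 6 still applies, so we need only construct pairs that agree in all moments. Fix an admissible $(x,f)$ and $R\ge x$. Interpolate at the nodes $f,y_1,\dots,y_N$, where $y_j=2^jR$. The Lagrange coefficient of $f$, evaluated at $x$, lies in $[0,1]$. That of $y_j$ has absolute value at most

$$
\frac x{y_j}\prod_{i\ne j}\frac{y_i}{|y_i-y_j|}\le\frac{16x}{y_j}\,2^{-j(j-1)/2},
$$

because $\prod_{l\ge1}(1-2^{-l})>\frac14$.

Each coefficient converges as $N\to\infty$, and the displayed bound is summable against every power of $y_j$. Dominated convergence gives (6) for all polynomials, with $\lambda$ supported at $f$, $\|\lambda\|\le1$, and $\|\omega\|\le16x/R$. All absolute moments of $\omega$ are finite. Choose $R$ large enough that (7) holds. The construction in Lemma 9 with $m=1$ then gives the required pairs, and the proof of Lemma 5 applies unchanged. □

## 6 Future Work

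The additive constants in Theorem 12 have not been optimized. In particular, the theorem does not determine how many moments are needed to come within $\epsilon$ of the classic ratio $\frac12$.

Our gambler uses exact moments, and we make no claim about its running time. The polynomials of Lemma 10 can have large coefficients, so it would be useful to know how the trade-off changes when the moments are only estimated.

Finally, one could replace the bound $B$ by a tail condition such as $\mathbf P(X_i>x)\le Ce^{-x^\alpha}$. Our argument suggests studying this case through weighted versions of Markov's inequality.
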